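\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{An algebraic proof of the second order characterization\\ of Hawkes processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bacry and Muzy proved that the kernel matrix of a stationary multivariate Hawkes process is the only causal integrable solution of a Wiener-Hopf system built from its second order statistics. We give a short algebraic proof of this theorem under the original hypotheses. Since a covariance is unchanged when time is reversed and indices are exchanged, all solutions of the system provide left inverses of one and the same square matrix over a commutative ring. They are therefore equal. The proof needs no formula for the covariance, no Fourier or Laplace transform, no complex analysis and no positive definiteness. The usual covariance formula follows from it in one line.
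\end{abstract}

\section{Introduction}

In a Hawkes process \cite{H1,H2}, each event raises the rate of later events by an amount that depends only on their types and on the elapsed time. These responses form a $D\times D$ kernel matrix $\Phi(t)$. Applications, from seismology \cite{Ogata} to finance \cite{BMM}, require one to recover $\Phi$ from observed event times.

The quantity that is easy to measure is a different matrix $g(t)$, which records the mean excess activity at lag $t$ from an event. Hawkes \cite{H2} showed that $g=\Phi+\Phi\star g$ at positive lags. Bacry and Muzy \cite[Theorem~1]{BM} proved that this Wiener-Hopf system, with $g$ given, has no causal integrable solution other than $\Phi$. Their non-parametric estimator rests on this theorem.

The proof in \cite{BM} starts from an explicit formula for the covariance in terms of $\Phi$, taken from \cite{BDM}. It then passes to Laplace transforms, glues two analytic functions along the imaginary axis, and applies Liouville's theorem. Later treatments rely on spectral factorization \cite{BJM,JL} or on least squares \cite{AC}.

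Our purpose is to show that the symmetry of the covariance is enough. We multiply the covariance on the left by one solution and on the right by the time reversal of another. Bracketed one way, the product is causal. Bracketed the other way, it is anticausal. It thus reduces to a Dirac mass, and uniqueness follows because a square matrix has at most one inverse.

Section \ref{sec:hawkes} sets the notation and states the theorem, which is proved in Section \ref{sec:proof}. Section \ref{sec:link} compares the argument with earlier ones, and Section \ref{sec:conclusion} concludes. So that nothing is borrowed from \cite{BM}, the Appendix derives the classical facts we need about $g$ from the definition of the process.

\section{Stationary Hawkes processes and their Wiener-Hopf system}
\label{sec:hawkes}

\subsection{The framework}

Let $N=(N^1,\dots,N^D)$ be a stationary point process on $\R$, whose components have unit jumps and never jump together. It is a Hawkes process if its predictable intensity is
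\begin{equation}
\label{lambda}
\lambda^i_t=\mu^i+\sum_{k=1}^D\int_{(-\infty,t)}\phi^{ik}(t-s)\,dN^k_s ,\qquad 1\le i\le D.
\end{equation}
Here $\mu^i\ge0$, and the entries of $\Phi=\{\phi^{ij}\}$ are nonnegative, integrable, and zero for $t\le0$. With $\|\Phi\|=\int\Phi(t)\,dt$, the stability hypothesis is
\begin{itemize}
\item[(H)] the spectral radius of $\|\Phi\|$ is less than $1$.
\end{itemize}
Under (H), exactly one stationary law with finite mean rates satisfies \eqref{lambda} \cite[Theorem~7]{BrM}, and $N$ is taken to have this law. Averaging \eqref{lambda} shows that $\Lambda=E(\lambda_t)$ obeys
\begin{equation}
\label{mean}
\Lambda=\mu+\|\Phi\|\Lambda .
\end{equation}
We shall condition on a jump of each component, which presupposes $\Lambda^j>0$ for all $j$. We set $\Sigma=\mathrm{diag}(\Lambda^1,\dots,\Lambda^D)$.

As usual, $\star$ is the matrix product with entries multiplied by convolution, and $\delta$ is the Dirac mass at $0$. Time reversal combined with transposition is written
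\[
F^\dagger(t)=F(-t)^T .
\]
Functions that agree almost everywhere are identified.

\subsection{Characterization through the second order statistics}

The matrix $g$ of \cite{BM} is defined by
\begin{equation}
\label{gij}
g^{ij}(t)\,dt=E(dN^i_t\mid dN^j_0=1)-\Id^{ij}\delta(dt)-\Lambda^i dt .
\end{equation}
The conditional expectation is meant in the Palm sense. It is the measure $m^{ij}(dt)/\Lambda^j$, where
\begin{equation}
\label{mij}
m^{ij}(U)=E\int_{(0,1]}N^i(s+U)\,dN^j_s
\end{equation}
and $N^i(V)$ counts the jumps of $N^i$ in $V$. The covariance of $N$, diagonal part included, is then
\begin{equation}
\label{C}
C=(\delta\Id+g)\Sigma .
\end{equation}

We use three classical properties of $g$. The first two merely reflect stationarity and finite variance. The third is Hawkes' equation \cite{H2}, which results from conditioning \eqref{lambda} on a jump at time $0$. All three are proved in the Appendix.

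\begin{proposition}
\label{prop:basic}
Equation \eqref{gij} defines a matrix function $g$ such that
\begin{itemize}
\item[(i)] $\sup_{a\in\R}\int_a^{a+1}|g^{ij}(t)|\,dt<\infty$ for all $i,j$;
\item[(ii)] $C^\dagger=C$, that is, $\Lambda^j g^{ij}(-t)=\Lambda^i g^{ji}(t)$;
\item[(iii)] $g(t)=\Phi(t)+\Phi\star g(t)$ for $t>0$.
\end{itemize}
\end{proposition}

Here is the result to be proved.

\begin{theorem}[Bacry and Muzy \cite{BM}]
\label{thm}
Let $N$ be a stationary $D$-dimensional Hawkes process satisfying (H), and let $g$ be given by \eqref{gij}. Among the matrices $\chi$ whose entries are integrable and vanish for $t<0$, the system
\begin{equation}
\label{wh}
g(t)=\chi(t)+\chi\star g(t),\qquad t>0,
\end{equation}
has exactly one solution, namely $\chi=\Phi$.
\end{theorem}

No sign or stability condition is placed on $\chi$. If two solutions are required to satisfy \eqref{wh} at every $t>0$, their equality almost everywhere gives equality at every $t>0$, because $\chi\star g$ ignores null sets.

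\begin{cor}
Two stationary Hawkes processes satisfying (H), with the same $\Lambda$ and the same $g$, have the same law.
\end{cor}

Indeed, they share $\Phi$ by Theorem \ref{thm}, and then $\mu$ by \eqref{mean}.

\section{Proof of the theorem}
\label{sec:proof}

\subsection{Causal and anticausal kernels}

A \emph{kernel} is an expression $a\delta+f$, with $a$ a constant matrix and $f$ a locally integrable matrix function. It is \emph{causal} if $f=0$ on $t<0$, and \emph{anticausal} if $f=0$ on $t>0$. A kernel that is both equals its Dirac part $a\delta$.

Convolution multiplies the Dirac coefficients, and it preserves each of the two classes. The operation $\dagger$ exchanges the classes and satisfies $(F\star G)^\dagger=G^\dagger\star F^\dagger$. The scalar causal kernels form a commutative ring $\mathcal R$ with unit $\delta$, since their convolutions only involve bounded intervals.

Finally, for scalar $u\in L^1$ and $f$ satisfying the bound (i), Tonelli's theorem gives
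\[
\sup_a\int_a^{a+1}|u|\star|f|\;\le\;\|u\|_1\,\sup_a\int_a^{a+1}|f| .
\]
Thus a product of $C$ with integrable kernels converges absolutely almost everywhere, is again a kernel, and may be bracketed at will.

\subsection{All solutions invert the same matrix}

By Proposition \ref{prop:basic}(iii), $\Phi$ solves \eqref{wh}. Theorem \ref{thm} therefore follows from the next statement, in which no point process appears.

\begin{proposition}
\label{prop:unique}
Let $\Sigma$ be a diagonal matrix with positive diagonal entries, and let $g$ be any matrix function satisfying (i) and (ii), with $C$ given by \eqref{C}. Then \eqref{wh} has at most one causal integrable solution.
\end{proposition}

\begin{proof}
For causal integrable $\chi$, put $A_\chi=\delta\Id-\chi$. Since
\[
A_\chi\star C=(\delta\Id+g-\chi-\chi\star g)\Sigma ,
\]
$\chi$ is a solution if and only if $A_\chi\star C$ is anticausal. Fix one solution $\Phi$. Because $C^\dagger=C$, the kernel
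\[
K=C\star A_\Phi^\dagger=(A_\Phi\star C)^\dagger
\]
is causal. Now let $\chi$ be any solution. In the identity
\[
A_\chi\star K=(A_\chi\star C)\star A_\Phi^\dagger ,
\]
both factors on the left are causal and both factors on the right are anticausal. The product thus equals its Dirac part:
\begin{equation}
\label{key}
A_\chi\star K=\delta\Sigma .
\end{equation}
So $A_\chi$ is a left inverse of the square matrix $K\Sigma^{-1}$ over the commutative ring $\mathcal R$. Such a left inverse is the inverse: taking determinants shows that $\det(K\Sigma^{-1})$ is a unit of $\mathcal R$, and Cramer's rule applies. Since $K$ does not depend on $\chi$, we get $A_\chi=A_\Phi$, that is, $\chi=\Phi$.
\end{proof}

This completes the proof of Theorem \ref{thm}. The two remarks below are not needed for it.

\begin{remark}[The covariance formula]
Under (H), the series $\Psi=\sum_{k\ge1}\Phi^{(\star k)}$ converges in $L^1$, and $\delta\Id+\Psi$ is the inverse of $A_\Phi$. Hence \eqref{key} reads $C\star A_\Phi^\dagger=(\delta\Id+\Psi)\Sigma$, and so
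\begin{equation}
\label{cov}
C=(\delta\Id+\Psi)\Sigma\star(\delta\Id+\Psi)^\dagger .
\end{equation}
This is the formula from which the proof in \cite{BM} starts.
\end{remark}

\begin{remark}[Other covariances]
Proposition \ref{prop:unique} does not ask $g$ to be integrable, so it covers covariances with long memory. It also covers any integrable empirical estimate of $g$ that is extended to negative lags by (ii). It does not assert that a solution exists. For instance, if $D=1$ and $g$ is integrable, then \eqref{key} with $\chi=\Phi$ gives $(1-\int\Phi)^2(1+\int g)=1$, so there is no solution when $\int g\le-1$.
\end{remark}

\section{Link with other approaches}
\label{sec:link}

The principle that an object which is both causal and anticausal must be trivial is that of Wiener and Hopf. Hawkes \cite{H1,H2} combined it with the symmetry of the covariance, in the frequency domain, to compute the spectrum from $\Phi$. The case $\chi=\Phi$ of \eqref{key} is in substance his computation. Reading a triple product in two ways is also familiar from the multivariate Levinson recursion \cite{Whittle} and from the inversion of block Toeplitz matrices \cite{GH}. We claim no novelty for these devices. To our knowledge, they have not been used in the above way to prove Theorem \ref{thm}.

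The closest proof is the original one \cite[Appendix~A]{BM}. It too multiplies on the right by $A_\Phi^\dagger$, in Laplace form. But it identifies the resulting product by means of \eqref{cov}, and a translation of that proof into the time domain would still need this formula. The simplification here is that the product $K$ never has to be identified. Only its causality matters, and that is the Wiener-Hopf system itself, transposed and read backwards in time. Linear algebra then replaces the analytic continuation, the decay estimate and Liouville's theorem.

A second approach factorizes the spectrum. Bacry, Jaisson and Muzy \cite[Section~2.3]{BJM} treat processes that need not be of Hawkes type by appealing to the factorization theorem of Gohberg and Krein \cite{GK}. Jung and Lee \cite[Theorem~2]{JL} assume a minimum-phase factorization with kernels in $L^1\cap L^2$. This route also yields the existence of a solution. For Theorem \ref{thm} that is unnecessary, since $\Phi$ is already at hand.

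A third approach views \eqref{wh} as the normal equation of a least squares problem, and deduces uniqueness from strict convexity \cite{AC}. In discrete time one can likewise pair the homogeneous equation with its own solution and use the spectrum, as in \cite[Proposition~III.8]{FSK}. The natural setting for such arguments is $L^2$. While $\ell^1\subset\ell^2$, the inclusion fails in continuous time: the kernel $\frac14t^{-2/3}1_{(0,1)}(t)$ satisfies (H) and is not square integrable. Reaching the $L^1$ statement this way takes a further regularity argument, as well as a proof that the covariance is nondegenerate. Proposition \ref{prop:unique} needs neither.

\section{Conclusion and prospects}
\label{sec:conclusion}

The uniqueness of the Hawkes kernel given its second order statistics comes from the symmetry of the covariance and the uniqueness of matrix inverses. The Hawkes structure serves only to provide a covariance and one solution. Our argument uses the whole half-line, so it says nothing about the truncated and discretized systems solved in practice. It would be interesting to know whether an approximate form of \eqref{key} can control their error.

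\appendices
\section{Proof of Proposition \ref{prop:basic}}

We use two standard properties of intensities \cite{Bremaud}. For every nonnegative predictable process $H$,
\begin{equation}
\label{comp}
E\int H_t\,dN^i_t=E\int H_t\lambda^i_t\,dt .
\end{equation}
Moreover, for a bounded interval $I$, the variable $N^i(I)-\int_I\lambda^i_t\,dt$ has second moment $E\int_I\lambda^i_t\,dt$ whenever the latter is finite.

\medskip\noindent
{\bf Finite variance.}
This is implicit in the very definition of $g$, and much more is known \cite{Leblanc}. For completeness we check it with the usual martingale renewal equation (see, e.g., \cite{BDHM}). Let $Y_t=N((t-1,t])$. Integrating \eqref{lambda} over $(t-1,t]$ gives
\[
Y=W+\Phi\star Y,\qquad W_t=\mu+Y_t-\int_{t-1}^t\lambda_s\,ds ,
\]
and $W^i_t$ has $L^2$ norm at most $w^i=\mu^i+\sqrt{\Lambda^i}$. By iteration,
\[
Y_0=\sum_{k=0}^{n-1}\Phi^{(\star k)}\star W(0)+\Phi^{(\star n)}\star Y(0).
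\]
The last term is nonnegative, and its mean $\|\Phi\|^n\Lambda$ tends to $0$ by (H). By Minkowski's inequality, the components of the sum have $L^2$ norms bounded by those of the vector $(\Id-\|\Phi\|)^{-1}w$. Fatou's lemma gives $Y^i_0\in L^2$. By the Cauchy-Schwarz inequality and stationarity, for all $a$,
\begin{equation}
\label{bound}
m^{ij}([a,a+1])\le E\big[N^i((a,a+2])\,N^j((0,1])\big]\le2\,\|Y^i_0\|_2\,\|Y^j_0\|_2 .
\end{equation}

\medskip\noindent
{\bf Symmetry.}
For bounded $U$, the measure $V\mapsto E\int_VN^i(s+U)\,dN^j_s$ is translation invariant, so it is $m^{ij}(U)$ times Lebesgue measure. Hence, for measurable $f\ge0$,
\[
E\iint f(t-s,s)\,dN^i_t\,dN^j_s=\iint f(u,s)\,m^{ij}(du)\,ds .
\]
The choice $f(u,s)=1_U(-u)\,1_{(0,1]}(u+s)$ yields
\begin{equation}
\label{sym}
m^{ji}(U)=m^{ij}(-U).
\end{equation}

\medskip\noindent
{\bf The equation at positive lags.}
Let $U=(a,b]$ with $0\le a<b$. The process $H_t=N^j\big((0,1]\cap[t-b,t-a)\big)$ is adapted and left continuous, hence predictable, and $m^{ij}(U)=E\int H_t\,dN^i_t$. Using \eqref{comp}, then \eqref{lambda} and \eqref{mij}, we obtain
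\begin{equation}
\label{density}
m^{ij}(U)=\int_UE\Big[\int_{(0,1]}\lambda^i_{s+u}\,dN^j_s\Big]du
=\int_U\Big(\mu^i\Lambda^j+\sum_{k=1}^D\int\phi^{ik}(u-v)\,m^{kj}(dv)\Big)du .
\end{equation}
So $m$ has a density on $(0,\infty)$, and by \eqref{sym} on $(-\infty,0)$. Also $m(\{0\})=\Sigma$, because jumps are of size one and never simultaneous. Thus \eqref{gij} does define a function $g$, with
\[
m(dt)=\Sigma\,\delta(dt)+\big(g(t)\Sigma+\Lambda\Lambda^T\big)dt .
\]
Property (i) now follows from \eqref{bound}, and (ii) from \eqref{sym}. Substituting this expression for $m$ in \eqref{density} gives, on $t>0$,
\[
g\Sigma+\Lambda\Lambda^T=\mu\Lambda^T+\Phi\Sigma+(\Phi\star g)\Sigma+\|\Phi\|\Lambda\Lambda^T .
\]
The constant terms cancel by \eqref{mean}. Multiplying on the right by $\Sigma^{-1}$ gives (iii). \hfill$\square$

\end{document}
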